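# Locating the Equilibrium Storage Capacity of High-Order Hopfield Models via Full Replica Symmetry Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of the $p$-body Hopfield model is usually taken from replica-symmetric (RS) theory, which gives $\alpha\simeq0.126$ for $p=3$ at zero temperature. Sumikawa and Kabashima recently found that the retrieval dynamics keeps a large overlap for long times well beyond this value, and beyond a one-step replica-symmetry-breaking estimate of $0.131$. We show that both static values are substantially too low. We define the capacity by the existence of an extensive energy or free-energy barrier in the overlap with a given random pattern. For the diagonal-free Abbott–Arian model with $p=3$, we prove that the zero-temperature capacity is at least $0.150$ and at most an explicit constant, numerically $0.1549$. For $p=4,7,10$ we likewise locate it to within about 3%. For every $p\ge3$, the zero-temperature capacity of this model strictly exceeds the RS value, and we determine exactly its capacity maximized over temperature. Diagonal interactions, such as those of the Krotov–Hopfield model, strictly lower this maximum even at equal signal-to-noise ratio. All results are static; we do not determine the threshold of the synchronous dynamics.

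## I. Introduction

A Hopfield network [1] with $p$-body couplings stores of order $N^{p-1}$ random patterns in $N$ neurons [2–4]. Newman proved that energy barriers surround the patterns when the prefactor $\alpha$ is small [5]. The accepted critical value of $\alpha$ comes from the RS calculations of Gardner and of Abbott and Arian [2,3]. Replica symmetry is broken at zero temperature, but for $p=2$ the predicted correction is tiny: the capacity moves from $0.1379$ to $0.1382$ [6].

Recent work with dynamical mean-field theory (DMFT) has examined the retrieval process in these models [7–9]. Sumikawa and Kabashima [7] observed long-lived overlaps far above the RS capacity, with or without diagonal interactions. For $p=3$ they quote a one-step replica-symmetry-breaking (RSB) estimate of $0.131$, which leaves most of the discrepancy unexplained. They interpret the region above the static capacity as one of slow decay, and ask how a static theory with further RSB steps can be reconciled with the dynamics.

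In this paper we treat the static side of this question, with all RSB steps included. The correction is large. For $p=3$, retrieval states protected by extensive barriers exist up to $\alpha=0.150$, which is 19% above the RS value. On the other hand, no such state exists above $\alpha\simeq0.1549$ at any temperature. The same analysis reveals an effect of diagonal interactions that zero-temperature RS theory misses.

Several ingredients come from earlier work. Dense Hebbian networks were studied rigorously in connection with their spin-glass transition in [10], and at the one-step RSB level in [11]. We reduce the network to a Gaussian $p$-spin glass with a ferromagnetic bias, whose replica phase diagram was studied in [12–14]. The constant in our upper bound is known from that work as the spinodal on the Nishimori line, or equivalently the dynamical transition of the $p$-spin glass. Our proof of the bound applies the idea of optimal decoding [15] to the Parisi solution. The martingale method in Sec. V is adapted from [16]. We know of no published bounds that locate the capacity this closely at a fixed $p\ge3$.

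Section II defines the models and the capacity. Section III recalls the RS result and states our theorems. Section IV derives the general bounds from the Parisi formula. Section V gives the explicit zero-temperature bounds, and Sec. VI concludes. Appendix A contains the reduction to a Gaussian model, and Appendix B the quadrature estimates.

## II. Model

Fix $p\ge3$. Let $\boldsymbol\xi^0,\dots,\boldsymbol\xi^{M-1}\in\{\pm1\}^N$ be independent uniform patterns, with $M=\lfloor\alpha N^{p-1}\rfloor$. For $\boldsymbol\sigma\in\{\pm1\}^N$, put $m_\mu=\boldsymbol\xi^\mu\cdot\boldsymbol\sigma/N$ and $u_\mu=\sqrt N\,m_\mu$. Throughout, $z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\mathcal N$.

Let $F_N$ be monic polynomials of degree $p$ whose coefficients converge to those of a polynomial $F$. We consider

$$
-H(\boldsymbol\sigma)=c_N\sum_{\mu=0}^{M-1}\big[F_N(u_\mu)-\mathbb EF_N(u_\mu)\big],\qquad c_N=\frac{N^{1-p/2}}{\sqrt{\alpha D}},\quad D=\mathbb EF'(z)^2. \tag{1}
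$$

The subtracted mean does not depend on $\boldsymbol\sigma$, and $c_N$ only fixes the unit of temperature. Equation (1) includes both models of Ref. [7].

- The **Abbott–Arian (AA) model** uses products of distinct spins only. Here $F_N(u_\mu)=p!\,N^{-p/2}\sum_{j_1<\dots<j_p}\prod_l\xi^\mu_{j_l}\sigma_{j_l}$. This is the polynomial $K_p$ defined by $K_0=1$, $K_1=u$ and $K_{n+1}=uK_n-n(1-\frac{n-1}N)K_{n-1}$. Hence $F$ is the Hermite polynomial $\mathrm{He}_p$.
- The **Krotov–Hopfield (KH) model** keeps all diagonal terms, so that $F_N(u)=F(u)=u^p$.

Define the normalized load, the signal-to-noise ratio and the noise correlation by

$$
\hat\alpha=\frac{\alpha D}{p^2},\qquad \lambda=\hat\alpha^{-1/2},\qquad \kappa(q)=\frac{\mathbb E[F'(z)F'(z')]}{D}, \tag{2}
$$

where $z,z'$ are standard Gaussians with correlation $q$. Thus $\hat\alpha=(p-1)!\,\alpha$ for the AA model and $\hat\alpha=(2p-3)!!\,\alpha$ for the KH model.

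By the Hermite expansion, $\kappa$ is a polynomial of degree $p-1$ with nonnegative coefficients and $\kappa(1)=1$. For the AA model, $\kappa(q)=q^{p-1}$. We say that a model *has diagonal interactions* if $F-\mathrm{He}_p$ is not constant. In that case $\kappa(q)>q^{p-1}$ on $(0,1)$.

The landscape around pattern $0$ is

$$
\mathcal E_\beta(m)=\lim_{\delta\downarrow0}\lim_{N\to\infty}\frac1{\beta N}\ln\sum_{\boldsymbol\sigma:\,|m_0-m|\le\delta}e^{-\beta H(\boldsymbol\sigma)},\qquad 0\le m\le1. \tag{3}
$$

For $\beta=\infty$, we take the maximum of $-H/N$ over the same configurations. We show below that $\mathcal E_\beta$ is almost surely deterministic, and that the upper and lower limits in $N$ give the same result.

Since $\mathcal E_\beta$ is minus the free energy, we say that a **retrieval state** exists if

$$\mathcal E_\beta(m_+)>\mathcal E_\beta(m_-)\quad\text{for some }0\le m_-<m_+\le1.$$

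The **capacity** $\hat\alpha_c(\beta)$ is the supremum of the normalized loads at which this happens.

At zero temperature, a retrieval state contains a local energy minimum with overlap above $m_-$. Every path of single-spin flips from this minimum to zero overlap must cross a barrier of order $N$.

## III. Equilibrium storage capacity

### A. Replica-symmetric result, for context

At zero temperature, RS theory gives $m=\operatorname{erf}(\lambda m^{p-1}/\sqrt2)$ for the stationary points of the landscape [2,3,7,8]. A positive solution exists up to

$$
\hat\alpha_{\rm RS}=\max_{s>0}\frac{\operatorname{erf}(\sqrt{s/2})^{2(p-1)}}{s}. \tag{4}
$$

This value is the same for every $F$. At this level, diagonal interactions only rescale the noise.

### B. Main results

Define

$$
\psi(s)=\mathbb E\tanh^2(s+\sqrt s\,z),\qquad \hat\alpha_*=\max_{s>0}\frac{\psi(s)^{p-1}}{s}. \tag{5}
$$

If $\xi$ is a uniform sign and $Y=s\xi+\sqrt s\,z$, then $T=\mathbb E[\xi\mid Y]=\tanh Y$. This estimator satisfies

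$$\mathbb ET^2=\mathbb E\,\xi T=\psi(s),\qquad \mathbb E|T|=\operatorname{erf}(\sqrt{s/2}).$$

The strict Cauchy–Schwarz inequality therefore gives $\hat\alpha_{\rm RS}<\hat\alpha_*$. Also, $1-\psi(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,z)\ge e^{-s}$. Hence the maximum in (5) is attained, and $\hat\alpha_*\le\max_s(1-e^{-s})^2/s<0.41$.

Finally, put

$$
\bar q=(\hat\alpha_{\rm RS}/\hat\alpha_*)^{1/(p-1)},\qquad \hat\alpha_F=\hat\alpha_*\,\frac{\bar q^{\,p-1}}{\kappa(\bar q)}. \tag{6}
$$

Then $\hat\alpha_F=\hat\alpha_*$ for the AA model, and $\hat\alpha_F<\hat\alpha_*$ for every model with diagonal interactions.

**Theorem 1.** *Let $p\ge3$.*

*(a) For every model (1) and every $\beta\in(0,\infty]$, no retrieval state exists when $\hat\alpha\ge\hat\alpha_F$.*

*(b) For the AA model, $\hat\alpha_c(\beta)=\hat\alpha_*$ at $\beta=\hat\alpha_*^{-1/2}$.*

*Thus the AA capacity maximized over temperature is exactly $\hat\alpha_*$, and any diagonal interactions make it strictly smaller.*

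**Theorem 2.** *Consider the AA model at zero temperature.*

*(a) For every $p\ge3$, $\hat\alpha_{\rm RS}<\hat\alpha_c(\infty)\le\hat\alpha_*$.*

*(b) For $p=3,4,7,10$, a retrieval state exists at every load $0<\hat\alpha\le\hat\alpha_0$, where $\hat\alpha_0=0.300,\ 0.223,\ 0.160,\ 0.138$, respectively.*

These are the four orders studied in Ref. [7]. Table I compares the bounds. For $p=3$ we have $\hat\alpha=2\alpha$, so the zero-temperature capacity satisfies

$$0.150\le\alpha_c\le\hat\alpha_*/2\simeq0.1549.$$

The last column shows that, for these four orders, the KH model has a smaller normalized capacity than the AA model at zero temperature as well.

**Table I.** Normalized capacities. All columns except $\hat\alpha_0$ are numerical values of the constants (4)–(6).

| $p$ | RS value $\hat\alpha_{\rm RS}$ | AA lower bound $\hat\alpha_0$ | AA upper bound $\hat\alpha_*$ | KH upper bound $\hat\alpha_F$ |
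|---|---|---|---|---|
| 3 | 0.2522 | 0.300 | 0.3097 | 0.288 |
| 4 | 0.1979 | 0.223 | 0.2301 | 0.216 |
| 7 | 0.1473 | 0.160 | 0.1633 | 0.156 |
| 10 | 0.1289 | 0.138 | 0.1405 | 0.135 |

## IV. The retrieval landscape from the Parisi formula

### A. Reduction to a spin glass in a field

Let $G$ be the centered Gaussian process on $\{\pm1\}^N$ with covariance $N\zeta(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)$, where $\zeta(q)=\int_0^q\kappa$. It is independent of the patterns. Other patterns may acquire macroscopic overlaps, so we allow a field along each of $k+1$ patterns. For $\boldsymbol b=(b_0,\dots,b_k)$, set

$$
P_\beta(\boldsymbol b)=\lim_{N\to\infty}\frac1{\beta N}\,\mathbb E\ln\sum_{\boldsymbol\sigma}\exp\Big\{\beta G(\boldsymbol\sigma)+\beta N\sum_{\mu=0}^kb_\mu m_\mu\Big\}. \tag{7}
$$

For a nondecreasing function $\gamma:[0,1)\to[0,\beta]$, let $\Phi$ solve

$$
\partial_q\Phi+\tfrac12\kappa'(q)\big[\Phi_{xx}+\gamma(q)\Phi_x^2\big]=0,\qquad \Phi(1,x)=\beta^{-1}\ln 2\cosh\beta x. \tag{8}
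$$

Let $X_0=\sum_\mu b_\mu\xi^\mu+\sqrt{\kappa(0)}\,z$, with independent uniform signs $\xi^\mu$. Let $X$ evolve by $dX=\kappa'\gamma\,\Phi_x(q,X)\,dq+\sqrt{\kappa'}\,dB$, where $B$ is a Brownian motion. Put $R(q)=\mathbb E\,\Phi_x(q,X_q)^2$.

We use the following known results.

**(P1)** The Parisi formula with independent external fields [17,18] states that

$$
P_\beta(\boldsymbol b)=\min_\gamma\mathcal P(\gamma,\boldsymbol b),\qquad \mathcal P=\mathbb E\,\Phi(0,X_0)-\frac12\int_0^1q\,\kappa'\gamma\,dq. \tag{9}
$$

**(P2)** The function $\Phi$ is even, convex and smooth in $x$, with $|\Phi_x|\le1$. The function $R$ is continuously differentiable. The functional $\mathcal P$ is convex in $\gamma$, and its derivative toward another admissible $\tilde\gamma$ is [19,20]

$$
\frac12\int_0^1\kappa'(q)\,[\tilde\gamma(q)-\gamma(q)]\,[R(q)-q]\,dq. \tag{10}
$$

**(P3)** For $k=0$ and $\kappa(0)=0$, Eq. (9) also holds at $\beta=\infty$, with $\Phi(1,x)=|x|$ and integrable $\gamma$. The function $\Phi$ is smooth in $x$ for $q<1$. A minimizer exists and is not identically zero [21].

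The function $P_\beta$ is convex and even in each coordinate. If $\gamma$ is a minimizer at $\boldsymbol b$, the smooth function $\mathcal P(\gamma,\cdot)$ touches $P_\beta$ from above there. Hence $P_\beta$ is differentiable, and $\nabla P_\beta=\nabla_{\boldsymbol b}\mathcal P$.

Define

$$S(\boldsymbol m)=\inf_{\boldsymbol b}\,[P_\beta(\boldsymbol b)-\boldsymbol b\cdot\boldsymbol m].$$

From (7), $\max_\mu|b_\mu|\le P_\beta(\boldsymbol b)\le P_\beta(0)+\|\boldsymbol b\|_2$. The set where $S$ is finite therefore contains a neighborhood of $0$ and lies in the unit ball.

**Proposition 1.** *For $\beta<\infty$ and every sufficiently large $k$,*

$$
\mathcal E_\beta(m)=\max_{\boldsymbol m:\,m_0=m}\Big[S(\boldsymbol m)+\frac\lambda p\sum_{\mu=0}^km_\mu^p\Big]. \tag{11}
$$

The proof is in Appendix A. At finite $N$, the quantities at $\beta$ and at $\infty$ differ by at most $\beta^{-1}\ln2$. Thus $\mathcal E_\infty$ and $P_\infty$ exist and are uniform limits of $\mathcal E_\beta$ and $P_\beta$.

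### B. An inequality valid at every RSB level

The next lemma uses only the lowest level of the Parisi hierarchy. At that level, the local magnetization is an estimator of a pattern bit observed through Gaussian noise. It cannot outperform the optimal estimator.

**Lemma 1.** *Let $\beta<\infty$ and $\boldsymbol m=\nabla P_\beta(\boldsymbol b)$. Then $b_\mu m_\mu\ge0$ for all $\mu$, and*

$$
m_0^{2(p-1)}\le\hat\alpha_F\,b_0^2,\qquad m_\mu^{2(p-1)}\le(1-m_0^2)^{p-1}\hat\alpha_*\,b_\mu^2\quad(\mu\ge1). \tag{12}
$$

*Proof.* The sign statement follows from evenness and convexity. Evenness also gives $m_\mu=0$ when $b_\mu=0$.

Take a minimizer $\gamma$, and let $q_0=\inf\{q:\gamma(q)>0\}$, with $q_0=1$ if $\gamma\equiv0$. We claim that $R(q_0)\le q_0$. This is clear if $q_0=1$. Otherwise, apply (10) with $\tilde\gamma=\gamma\,\mathbf 1_{[q_0+\eta,1)}$. Minimality gives

$$\int_{q_0}^{q_0+\eta}\kappa'\gamma\,(R-q)\,dq\le0.$$

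Since $\kappa'\gamma>0$ on $(q_0,1)$, the claim follows as $\eta\downarrow0$.

There is no drift before $q_0$. Hence, with

$$f=\Phi_x\Big(q_0,\ \sum_\nu b_\nu\xi^\nu+\sqrt{\kappa(q_0)}\,z\Big),$$

we have $m_\mu=\mathbb E\,\xi^\mu f$, $|f|\le1$ and $\mathbb Ef^2\le q_0$. If $q_0=0$, all overlaps vanish. Assume therefore that $q_0>0$, and put

$$s_\mu=\frac{b_\mu^2}{\kappa(q_0)},\qquad T_\mu=\mathbb E\big[\xi^\mu\bigm| b_\mu\xi^\mu+\sqrt{\kappa(q_0)}\,z\big].$$

The other signs are independent of $(\xi^\mu,z)$, so $m_\mu=\mathbb E\,T_\mu f$.

For $\mu=0$ this gives both $m_0^2\le q_0\psi(s_0)$ and $|m_0|\le\operatorname{erf}(\sqrt{s_0/2})$. By (4) and (5),

$$m_0^{2(p-1)}\le b_0^2\,\min\Big\{\hat\alpha_*\frac{q_0^{p-1}}{\kappa(q_0)},\ \frac{\hat\alpha_{\rm RS}}{\kappa(q_0)}\Big\}.$$

The first entry is nondecreasing in $q_0$, and the second is decreasing. Both equal $\hat\alpha_F$ at $q_0=\bar q$. This proves the first inequality.

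For $\mu\ge1$, the variables $T_\mu$ and $\xi^0$ are orthogonal. Bessel's inequality gives $m_0^2+m_\mu^2/\psi(s_\mu)\le q_0$. Hence $m_\mu^2\le(1-m_0^2)\,q_0\,\psi(s_\mu)$. The second inequality follows from (5) and $\kappa(q_0)\ge q_0^{p-1}$. ∎

From now on, $P_\beta(b)$ with a scalar argument means $P_\beta(b,0,\dots,0)$.

**Lemma 2.** *Let $\beta\in(0,\infty]$.*

*(a) If $\hat\alpha\ge\hat\alpha_F$, then $\mathcal E_\beta$ is nonincreasing on $[0,1]$.*

*(b) For every $m\in[0,1]$,*

$$
\mathcal E_\beta(m)\ge\frac\lambda p\,m^p+\inf_b\,[P_\beta(b)-bm], \tag{13}
$$

*with equality if $\hat\alpha>(1-m^2)^{p-1}\hat\alpha_*$.*

*Proof.* By uniform convergence it suffices to take $\beta<\infty$. The function $S$ is concave, upper semicontinuous and even in each coordinate. At an interior point $\boldsymbol m$ of its domain, the infimum defining $S$ is attained at some $\boldsymbol b$ with $\nabla P_\beta(\boldsymbol b)=\boldsymbol m$. Along a segment in direction $\mu$, the derivative of $S$ is thus $-b_\mu$ almost everywhere.

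Under the hypothesis of (a), Lemma 1 gives $b_0\ge\lambda m_0^{p-1}$ for $m_0>0$. Lowering $m_0$ toward zero, with the other overlaps fixed, therefore does not decrease $S+\lambda m_0^p/p$. For a boundary point $\boldsymbol m$, apply this to $t\boldsymbol m$ and let $t\uparrow1$, using $S(t\boldsymbol m)\to S(\boldsymbol m)$. Equation (11) now gives (a).

For (b), evenness and convexity give $S(m,0,\dots,0)=\inf_b[P_\beta(b)-bm]$. This proves (13). Under the additional hypothesis, Lemma 1 gives $|b_\mu|\ge\lambda|m_\mu|^{p-1}$ for $\mu\ge1$. By the preceding argument, setting each such $m_\mu$ to zero does not decrease $S+\lambda\sum_\mu|m_\mu|^p/p$. Hence equality holds. ∎

Part (a) proves Theorem 1(a). Part (b) gives the following criterion: *a retrieval state exists if, for some $b>0$ and $m=P_\beta'(b)$,*

$$
(1-m^2)^{p-1}\hat\alpha_*<\hat\alpha<\frac{m^{2(p-1)}}{b^2}. \tag{14}
$$

Indeed, for $m'$ near $m$ we have $\mathcal E_\beta(m')\le\lambda m'^p/p+P_\beta(b)-bm'$, with equality at $m'=m$. The right side has positive derivative $\lambda m^{p-1}-b$ there. Thus $\mathcal E_\beta(m')<\mathcal E_\beta(m)$ for $m'$ slightly below $m$.

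In the rest of Secs. IV and V we consider the AA model, so that $\kappa(q)=q^{p-1}$.

### C. The optimal temperature

*Proof of Theorem 1(b).* Let $s_*$ attain the maximum in (5), and put

$$m_*=\psi(s_*),\qquad \beta=\hat\alpha_*^{-1/2},\qquad b=\beta m_*^{p-1}.$$

Then $s_*=\beta^2m_*^{p-1}$. We show that $\gamma=\beta\,\mathbf 1_{[m_*,1)}$ minimizes (9).

For $q\ge m_*$ we have $\Phi_x=\tanh\beta x$. In the time variable $s=\beta^2q^{p-1}$, the process $Y=\beta X$ solves $dY=\tanh Y\,ds+dB_s$, starting from $s_*\xi+\sqrt{s_*}\,z$. This is the innovation form of the observation process $s\xi+B_s$. Consequently,

$$R(q)=\psi(\beta^2q^{p-1})\le q\qquad(q\ge m_*),$$

where the inequality is (5). That inequality holds for all $q>0$, with equality at $m_*$. Hence $R(m_*)=m_*$ and $R'(m_*)=1$.

For $q\le m_*$ there is no drift. The Hermite expansion then expresses $R$ as a power series in $q^{p-1}$ with nonnegative coefficients. So $R$ is convex there and lies above its tangent at $m_*$, which gives $R(q)\ge q$.

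The integrand in (10) is therefore nonnegative for every admissible $\tilde\gamma$. By convexity, $\gamma$ is a minimizer. It follows that $P_\beta'(b)=\psi(s_*)=m_*$, and $m_*^{2(p-1)}/b^2=\hat\alpha_*$. Criterion (14) applies at every load slightly below $\hat\alpha_*$. ∎

### D. Strict improvement on the RS value

*Proof of Theorem 2(a).* Let $s=b^2$ attain the maximum in (4), with $b>0$. Take the zero-temperature minimizer at $b$, and write $g=\Phi_x$. Differentiating (8) gives

$$\partial_qg+\tfrac12\kappa'g_{xx}+\kappa'\gamma\,gg_x=0.$$

By convexity, $g(q,x)\to\operatorname{sgn}x$ for $x\ne0$ as $q\uparrow1$. Duhamel's formula yields

$$P_\infty'(b)=\operatorname{erf}(b/\sqrt2)+\int_0^1\kappa'\gamma\;\mathbb E\big[(gg_x)(q,b+\sqrt{\kappa(q)}\,z)\big]\,dq.$$

The function $gg_x$ is odd in $x$, nonnegative for $x>0$ and not identically zero. Since $b>0$, the expectation is positive for $0<q<1$. By (P3), $m=P_\infty'(b)>\operatorname{erf}(b/\sqrt2)$. The upper end of the interval (14) thus exceeds $\hat\alpha_{\rm RS}$.

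For the lower end, stationarity in (4) gives $(p-1)b\varphi(b)=\int_0^b\varphi\le b\varphi(0)$. Hence $b^2\ge2\ln2$ and $m>0.76$. Taking $s=1$ in (4), we obtain

$$(1-m^2)^{p-1}\hat\alpha_*<0.43^{\,p-1}<0.46^{\,p-1}<\hat\alpha_{\rm RS}.$$

So (14) holds at loads slightly above $\hat\alpha_{\rm RS}$. The upper bound is Theorem 1(a). ∎

## V. Explicit zero-temperature bounds and numerical results

To prove Theorem 2(b), we bound the landscape from below inside the retrieval state and from above at its barrier.

### A. Lower bound in the retrieval state

Fix $h>0$, and let $m_+=\operatorname{erf}(h/\sqrt2)$. For standard Gaussians with correlation $\tau\in[0,1]$, define

$$Q(\tau)=\mathbb E[\operatorname{sgn}(h+z)\operatorname{sgn}(h+z')],\qquad V(\tau)=Q(\tau)^{p-1}.$$

Both functions are increasing and convex, by the Hermite expansion. In the parametrization $\tau(t)=(1-t^2)/(1+t^2)$, Owen's formula [22] reads

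$$
Q(\tau(t))=1-C\int_0^t\frac{e^{-h^2x^2/2}}{1+x^2}\,dx,\qquad C=\frac4\pi e^{-h^2/2}. \tag{15}
$$

Choose $t_0\in(0,1)$, put $\tau_0=\tau(t_0)$, and assume

$$
(p-1)\,C\,e^{-h^2t_0^2/2}\,\frac{1-t_0^2}{4t_0}\le Q(\tau_0). \tag{16}
$$

This condition says that $\tau_0V'(\tau_0)\le V(\tau_0)$.

**Lemma 3.** *Under (16), $\mathcal E_\infty(m_+)\ge\lambda m_+^p/p+L$, where*

$$
L=2\varphi(h)\Big[\sqrt{\tau_0V(\tau_0)}+\sqrt{4(p-1)C}\int_0^{t_0}\sqrt t\;w(t)\,dt\Big], \tag{17}
$$

$$w(t)=Q(\tau(t))^{(p-2)/2}\,e^{-h^2t^2/4}\,(1+t^2)^{-3/2}.$$

*Proof.* Let $W$ be a Brownian motion. Let $A_q$ be a martingale in the filtration of $W_{\kappa(q)}$ such that

$$|A_q|\le1,\qquad \mathbb EA_1=m_+,\qquad \mathbb EA_q^2\ge q.$$

Fix $\beta<\infty$, $b$ and $\gamma$, and put $Z_q=b+W_{\kappa(q)}+\int_0^q\kappa'\gamma A$. By Itô's formula and (8), the drift of $\Phi(q,Z_q)$ is

$$\kappa'\gamma\,\big(A\Phi_x-\tfrac12\Phi_x^2\big)\le\tfrac12\kappa'\gamma A^2.$$

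Also $\Phi(1,Z_1)\ge A_1Z_1$ and $\mathbb EA_1A_q=\mathbb EA_q^2$. Therefore

$$\mathcal P(\gamma,b)\ge bm_++\mathbb E[A_1W_1]+\frac12\int_0^1\kappa'\gamma\,(\mathbb EA_q^2-q)\,dq\ge bm_++\mathbb E[A_1W_1].$$

By (9) and (13), it suffices to construct such a martingale with $\mathbb E[A_1W_1]=L$.

Let $v(\tau)=\tau V(\tau_0)/\tau_0$ on $[0,\tau_0]$ and $v(\tau)=V(\tau)$ on $[\tau_0,1]$. Convexity and (16) give $v\le V$. Let $\theta$ be the inverse function of $v$. Define

$$A_1=\operatorname{sgn}\Big(h+\int_0^1\sqrt{\theta'(r)}\,dW_r\Big),$$

and let $A_q$ be its conditional expectation given $W$ up to time $\kappa(q)$.

The stochastic integral is standard Gaussian, so $\mathbb EA_1=m_+$. Moreover, $\mathbb EA_q^2=Q(\theta(q^{p-1}))\ge q$, because $v\le V$. Gaussian integration by parts gives

$$\mathbb E[A_1W_1]=2\varphi(h)\int_0^1\sqrt{\theta'(r)}\,dr=2\varphi(h)\int_0^1\sqrt{v'(\tau)}\,d\tau.$$

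The linear part of $v$ contributes the first term of (17). Substituting $\tau=\tau(t)$ in the remaining part gives the second. ∎

### B. Upper bound at the barrier

One RSB step is enough for the upper bound. Fix $a=1.2$, and define

$$\Lambda(y)=\ln\big[e^{ay}\mathcal N(a+y)+e^{-ay}\mathcal N(a-y)\big]=\ln\mathbb Ee^{a|y+z|}-\frac{a^2}2.$$

For $v_0\in(0,1)$ and $y_0>0$, put $\gamma_0=a/\sqrt{1-v_0}$ and $b=y_0\sqrt{1-v_0}$. In (9), take $\gamma=\gamma_0$ where $q^{p-1}\ge v_0$, and $\gamma=0$ elsewhere. The Cole–Hopf transformation solves (8) and gives $P_\infty(b)\le U$, where

$$
U=\frac1{\gamma_0}\,\mathbb E\Lambda\Big(y_0+\sqrt{\tfrac{v_0}{1-v_0}}\,z\Big)+\frac{\gamma_0}2\Big[1-v_0-\frac{p-1}p\big(1-v_0^{p/(p-1)}\big)\Big]. \tag{18}
$$

By Lemma 2(b),

$$
\mathcal E_\infty(m_-)\le\frac\lambda p\,m_-^p+U-bm_-\qquad\text{if }\hat\alpha>(1-m_-^2)^{p-1}\hat\alpha_*. \tag{19}
$$

### C. Comparison of the bounds

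Tables II and III give our parameters and the resulting bounds at $\hat\alpha=\hat\alpha_0$. Appendix B shows that the quadrature error in each of $L$ and $U$ is below $10^{-5}$.

**Table II.** Lower bounds in the retrieval state.

| $p$ | $h$ | $t_0$ | Two sides of (16) | $m_+$ | $L$ | $\lambda m_+^p/p+L$ |
|---|---|---|---|---|---|---|
| 3 | 1.20 | 0.320 | 0.807, 0.813 | 0.769861 | 0.375642 | 0.65333 |
| 4 | 1.55 | 0.275 | 0.882, 0.900 | 0.878858 | 0.233565 | 0.54940 |
| 7 | 2.00 | 0.230 | 0.957, 0.962 | 0.954500 | 0.105705 | 0.36350 |
| 10 | 2.25 | 0.205 | 0.958, 0.980 | 0.975551 | 0.062439 | 0.27260 |

**Table III.** Upper bounds at the barrier.

| $p$ | $v_0$ | $y_0$ | $\mathbb E\Lambda$ | $m_-$ | $U-bm_-$ | $\lambda m_-^p/p+U-bm_-$ |
|---|---|---|---|---|---|---|
| 3 | 0.25 | 0.6 | 1.000234 | 0.53 | 0.561931 | 0.65253 |
| 4 | 0.39 | 1.1 | 1.488814 | 0.74 | 0.389868 | 0.54862 |
| 7 | 0.55 | 2.1 | 2.581637 | 0.91 | 0.178752 | 0.36331 |
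| 10 | 0.61 | 2.7 | 3.273920 | 0.95 | 0.111242 | 0.27242 |

*Proof of Theorem 2(b).* Since $\hat\alpha_*<0.41$, the condition in (19) holds in all four cases whenever $\hat\alpha\ge\frac34\hat\alpha_0$. At $\hat\alpha_0$, the last column of Table II exceeds that of Table III by more than $10^{-4}$, even after allowing for the quadrature errors. The difference increases with $\lambda$, because $m_+>m_-$. A retrieval state therefore exists throughout $[\frac34\hat\alpha_0,\hat\alpha_0]$.

At smaller loads we compare the barrier with the pattern itself. Equation (13) and $P_\beta(b)\ge|b|$ give $\mathcal E_\infty(1)\ge\lambda/p$. At $\hat\alpha=\frac34\hat\alpha_0$, the four values of $\lambda(1-m_-^p)/p$ exceed $0.59$, $0.42$, $0.19$ and $0.12$. Each is larger than $U-bm_-$, so $\mathcal E_\infty(m_-)<\lambda/p$ at that load.

In (11), $S$ does not depend on $\lambda$, and $\sum_\mu m_\mu^p\le1$ on its domain. Hence $\mathcal E_\beta(m_-)-\lambda/p$ is nonincreasing in $\lambda$, and the same holds at $\beta=\infty$. The strict inequality $\mathcal E_\infty(m_-)<\mathcal E_\infty(1)$ persists at every smaller load. ∎

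## VI. Conclusion

Replica symmetry breaking changes the capacity of high-order Hopfield models substantially. For the AA model with $p=3,4,7,10$, the zero-temperature capacity lies within about 3% of the largest capacity attainable at any temperature. Diagonal interactions lower that largest capacity for every $p\ge3$, beyond their known effect on the noise variance.

These results change the static baseline for the DMFT observations of Ref. [7]. For $p=3$, retrieval states with extensive barriers exist throughout $0.126\le\alpha\le0.150$. A persistent overlap in this range is thus consistent with equilibrium theory. Above $\alpha\simeq0.1549$ there is no barrier in the overlap, so further RSB steps cannot produce a static retrieval state there.

Two questions remain open. We have bounded the zero-temperature capacity but have not found its exact value. We have also not shown that the synchronous dynamics, started from a cue, settles in the retrieval states constructed here.

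## Appendix A: Proof of Proposition 1

We remove rare large overlaps, apply the Lindeberg replacement method [23] one pattern at a time, and evaluate the resulting Gaussian model. Constants may depend on $\alpha$, $\beta$ and the polynomials.

### 1. Separation of condensed patterns

Fix a small $\varepsilon>0$. Let $g_\mu(\boldsymbol\sigma)$ be $c_NF_N(u_\mu)\mathbf 1\{m_\mu^p\le\varepsilon^p\}$ minus its mean. For large $N$, the discarded part is nonnegative and has exponentially small mean.

The positive part of $g_\mu$ is at most $1+K\varepsilon u_\mu^2$, with $K$ independent of $\varepsilon$. Since $\mathbb Ee^{u_\mu^2/4}\le\sqrt2$, we can choose $\varepsilon$ so that, for every $n$ and $\boldsymbol\sigma$,

$$
\|g_\mu(\boldsymbol\sigma)\|_n\le K_nc_N,\qquad \mathbb Ee^{2\beta g_\mu(\boldsymbol\sigma)_+}\le K,\qquad |g_\mu|\le KN. \tag{A1}
$$

Take any integer $k\ge2/\varepsilon^2$. Almost surely, for large $N$, distinct patterns have mutual overlaps of absolute value at most $N^{-1/3}$. Any $k+1$ patterns then satisfy $\sum m_\mu^2\le2$. Thus no configuration has more than $k$ overlaps of absolute value above $\varepsilon$.

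For a set $I$ of $k+1$ indices containing $0$, define

$$\mathcal H_I=\frac{N\lambda}p\sum_{\mu\in I}m_\mu^p+\sum_{\mu\notin I}g_\mu.$$

Each single term of (1) equals $N\lambda m_\mu^p/p+O(\sqrt N)$. Therefore, uniformly in $\boldsymbol\sigma$,

$$
-H=\max_I\mathcal H_I+o(N). \tag{A2}
$$

There are only polynomially many sets $I$. It suffices to evaluate, simultaneously for all $I$,

$$Z_I=\sum_{|m_0-m|\le\delta}e^{\beta\mathcal H_I}.$$

### 2. Gaussian replacement

Condition on the patterns in $I$. Let $g$ be one of the remaining $g_\mu$, and let $\langle\cdot\rangle$ be a probability measure on configurations that is independent of $g$.

For $0\le t\le1$, the third derivative of $\ln\langle e^{t\beta g}\rangle$ is bounded in absolute value by

$$8\beta^3\,\frac{\langle|g|^3e^{t\beta g}\rangle}{\langle e^{t\beta g}\rangle}.$$

On the event $\langle|g|\rangle\le1$, the denominator is at least $e^{-\beta}$. By (A1), this event contributes $O(c_N^3)$ in expectation. Its complement has probability $O(c_N^n)$ for every $n$, and the ratio is always $O(N^3)$. Taylor's formula gives

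$$
\mathbb E\ln\langle e^{\beta g}\rangle=\frac{\beta^2}2\,\mathbb E\big[\langle g^2\rangle-\langle g\rangle^2\big]+O(c_N^3). \tag{A3}
$$

The same expansion holds for $g=G/\sqrt{M-k-1}$. In that case we replace the last bound in (A1) by $\mathbb E\max_{\boldsymbol\sigma}|g|^6\le KN^6$.

The two-dimensional central limit theorem, with convergence of moments, gives

$$\mathbb E\,g_\mu(\boldsymbol\sigma)g_\mu(\boldsymbol\sigma')=\frac NM\big[\zeta(\boldsymbol\sigma\cdot\boldsymbol\sigma'/N)+o(1)\big],$$

uniformly in both configurations. Replace the $g_\mu$ successively by independent copies of $G/\sqrt{M-k-1}$. By (A3), the total change in $\mathbb E\ln Z_I$ is

$$o(N)+O(Mc_N^3)=o(N)+O(N^{2-p/2})=o(N).$$

### 3. Concentration

We have

$$\beta\langle g\rangle\le\ln\langle e^{\beta g}\rangle\le K\langle|g|\rangle+\ln\big(1+\langle e^{\beta g}\mathbf 1_{g>1}\rangle\big).$$

By (A1), $\mathbb E\langle e^{\beta g}\mathbf 1_{g>1}\rangle$ decays faster than every power of $N$. Since $[\ln(1+x)]^n\le K_nx$ for $x\ge0$, it follows that $\|\ln\langle e^{\beta g}\rangle\|_n\le K_nc_N$.

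Revealing the patterns outside $I$ one at a time therefore gives martingale differences of $L^n$ norm $O(c_N)$. Burkholder's inequality yields

$$\|\ln Z_I-\mathbb E\ln Z_I\|_n\le K_n\sqrt M\,c_N=O(\sqrt N),$$

conditionally on the patterns in $I$. Take $n$ large and apply a union bound and the Borel–Cantelli lemma. Almost surely, the fluctuations are $o(N)$ for all $I$ simultaneously.

### 4. Extremization over the overlaps

By Hoeffding's inequality, the empirical distribution of $(\xi_i^\mu)_{\mu\in I}$ converges almost surely to the uniform distribution, uniformly in $I$. Fix any sequence of patterns with this limiting distribution.

The Gaussian free energy in fields $\boldsymbol b$ then converges to $P_\beta(\boldsymbol b)$, because changing the fields at $o(N)$ sites changes its logarithmic partition function by $o(N)$. By Gaussian concentration, the convergence is almost sure.

Since $P_\beta$ is finite and differentiable everywhere, the Gärtner–Ellis theorem gives a large deviation principle for the overlap vector, with constrained free energy $S$. A similar treatment of a ferromagnetic term appears in [24]. Varadhan's lemma adds the term $\lambda\sum_\mu m_\mu^p/p$.

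The lower and upper limits of $(\beta N)^{-1}\ln Z_I$ consequently lie between the suprema of the bracket in (11) over $|m_0-m|<\delta$ and over $|m_0-m|\le\delta$. The function $S$ is upper semicontinuous with bounded domain, so both suprema tend to (11) as $\delta\downarrow0$. Together with (A2), this proves the proposition. ∎

## Appendix B: Evaluation of the integrals

The finite sums below were evaluated to at least six decimal places in ordinary arithmetic, without interval arithmetic.

### 1. The integral in $L$

We use the four-point Gauss rule for the weight $\sqrt x$ on $[0,1]$, with $t=t_0x$. The function $Q$ is computed from the power series of (15).

| Node $x$ | Weight | $w(t_0x)$ for $p=3$ |
|---|---|---|
| 0.10514028 | 0.06568052 | 0.987446 |
| 0.37622451 | 0.19609627 | 0.936840 |
| 0.69894801 | 0.25252735 | 0.849071 |
| 0.93733425 | 0.15236254 | 0.771879 |

For $p=3$, this gives $L=0.388372\,(0.733205+0.234016)$.

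To bound the error, consider the complex disk $|t|\le r=1.8\,t_0$. For all four parameter choices,

$$|1-Q|\le\frac{Cr\,e^{h^2r^2/2}}{1-r^2}=:\eta<0.7,\qquad |w|\le\frac{(1+\eta)^{(p-2)/2}e^{h^2r^2/4}}{(1-r^2)^{3/2}}<3.$$

Thus $w$ is analytic on this disk, which contains the Bernstein ellipse of parameter $5$ for $[0,t_0]$. By [25, Theorem 8.2], some polynomial of degree $7$ approximates $w$ on this interval to within $2\cdot3\cdot5^{-7}/4<2\times10^{-5}$.

The rule is exact for that polynomial and has positive weights. Their total, including all prefactors in (17), is below $0.11$. The error in $L$ is therefore below $5\times10^{-6}$.

### 2. The integral in $U$

We apply the trapezoidal rule on $0.4\,\mathbb Z$ to $\Lambda$ times the Gaussian density. At $|y|=0,0.4,\dots,3.2$, the values of $\Lambda(y)-a|y|$ are

$$0.570901,\ 0.220721,\ 0.070775,\ 0.019675,\ 0.004839,\ 0.001056,\ 0.000203,\ 0.000034,\ 0.000005.$$

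This difference is nonnegative and decreasing in $|y|$, and is below $10^{-6}$ at the remaining nodes.

For the error bound, write

$$e^{\Lambda(y)}=2\cosh ay-e^{-a^2/2}\int e^{-a|x|}\varphi(x-y)\,dx.$$

In the strip $|\operatorname{Im}y|\le1$, the first term has real part at least $2\cos1.2>0.72$. The second has modulus at most $2e^{1/2}\mathcal N(-1.2)<0.38$. Hence $\Lambda$ is analytic there, and $|\Lambda(y)|\le3+1.2\,|\operatorname{Re}y|$.

In all four cases, the Gaussian variable in (18) has variance at least $1/3$ and first absolute moment below $3$. The modulus of the integrand therefore has integral at most $6.6\,e^{3/2}<30$ along each horizontal line in the strip. By [26, Theorem 5.1], the trapezoidal error is at most $60/(e^{2\pi/0.4}-1)<10^{-5}$. Since $\gamma_0>1$, the same bound applies to $U$.
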